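# A Short Proof of the Regret Bound for Combinatorial Categorized Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage recommender fills $K$ slots from $N$ ranked lists of $M$ items each, and must learn how many items to take from the top of each list. Chowdhury et al. [2023] bound the regret of an optimistic algorithm for this problem, Ordered-CombUCB, in terms of gaps that respect the rankings. We give a short, self-contained proof of this bound, with leading constant 24, for rewards in $[0,1]$ that are i.i.d. across rounds. We bound the regret from above and from below by the same play counts, and one application of the Cauchy–Schwarz inequality eliminates the counts. The proof needs no sampling thresholds and no case analysis over items. When the optimal allocation is unique, an additional exchange argument replaces the factor $K$ in each logarithmic term by the item's depth below the optimal cut of its list.

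## 1 INTRODUCTION

Consider a platform that receives a ranked list of articles from each of several category experts and can display only $K$ articles. The order within each list is trusted, but the relative quality of different lists has to be learned from user feedback. Chowdhury et al. [2023] model this as a combinatorial semi-bandit. Their main regret theorem states that Ordered-CombUCB pays $O(K\log T/\Delta_{i,j})$ over $T$ rounds for each item outside the optimal allocation, plus a term independent of $T$. Here $\Delta_{i,j}$ is the smallest gap of a suboptimal allocation that shows item $j$ of list $i$.

The difficulty is to obtain the factor $K$. Waiting until every item is estimated to accuracy $\Delta_{i,j}/K$ gives $K^2$. Earlier proofs save the extra factor by deciding, round by round, which items are under-sampled and how to share the regret among them. We show that this bookkeeping can be dropped.

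**Contributions.**

- We prove the regret bound for every horizon, with item-dependent gaps and the original additive term (Theorem 1). The only probabilistic inequality we cite is Hoeffding's. The complete proof is Appendix A.1.
- Assuming a unique optimal allocation, we sharpen the bound and also obtain a version with one term per list (Theorem 2). This is not needed for Theorem 1.

Chowdhury et al. [2023] also analyze a separate algorithm, Ordered SAR, for identifying the top $K$ items. We do not treat that result.

**Related work.** The proof of Chowdhury et al. [2023] adapts that of Kveton et al. [2015], which uses an infinite cascade of events and gives the constant 534. The simplest earlier proof we know of is the *reverse amortization* of Wang and Chen [2017], which replaces the cascade by one sampling threshold per item. Section 3.2 compares both with ours.

Our argument is an instance of *self-bounding*, in which regret is bounded by a function of itself. We take this idea from the analysis of best-of-both-worlds algorithms [Wei and Luo, 2018, Zimmert and Seldin, 2021], which Zimmert et al. [2019] extended to semi-bandits. Lower bounds on regret by gap-weighted play counts, like (4) below, are standard in that literature. The square-root estimate (3) is the usual step in gap-free analyses based on confidence bounds; see, for example, Russo and Van Roy [2014]. Our contribution is to observe that these two facts, applied along each sample path of the optimistic algorithm, already give the full gap-dependent theorem. The exchange argument for Theorem 2 is in the spirit of the matroid bandit analysis of Kveton et al. [2014].

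## 2 PROBLEM SETTING

There are $N$ lists of $M$ items, and $a_{i,j}$ denotes item $j$ of list $i$. In each round, every item has a reward in $[0,1]$. The reward vectors are i.i.d. across rounds, and their coordinates may be dependent. Item $a$ has unknown mean $\mu(a)$, and the lists are correctly ranked:
$$\mu(a_{i,1})\ge\mu(a_{i,2})\ge\dots\ge\mu(a_{i,M}).$$

Fix $1\le K\le MN$. An *allocation* is a vector $z\in\{0,\dots,M\}^N$ with $\sum_i z_i=K$. It shows the items $A(z)=\{a_{i,j}:j\le z_i\}$ and has value $f(z)=\sum_{a\in A(z)}\mu(a)$. Items with $j>K$ can never be shown, so we discard them.

In round $t$, the learner chooses $z_t$ and observes the reward of each item in $A_t=A(z_t)$. Fix an optimal allocation $z^*$ and write $A^*=A(z^*)$. The gap of an allocation and the cumulative regret are
$$\Delta_z=f(z^*)-f(z),\qquad R_T=\mathbb E\Big[\sum_{t=1}^T\Delta_{z_t}\Big].$$

## 3 REGRET MINIMIZATION

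### 3.1 ALGORITHM

Let $T_t(a)$ be the number of observations of item $a$ in the first $t$ rounds, and let $\hat\mu_s(a)$ be the average of its first $s$ observations. Define the confidence radius
$$c_{t,s}=\sqrt{1.5\,\ell_t/s},$$
where $\ell_t$ is any deterministic number in $[\log(t-1),\log T]$. This covers the usual choices $\log(t-1)$, $\log t$ and $\log T$.

> **Algorithm 1: Ordered-CombUCB**
>
> 1. In the first $MN$ rounds, play allocations that together show every item at least once.
> 2. In each round $t>MN$, compute $U_t(a)=\hat\mu_{T_{t-1}(a)}(a)+c_{t,T_{t-1}(a)}$ for every item. Play an allocation $z_t$ that maximizes $\sum_{a\in A(z)}U_t(a)$.

### 3.2 REGRET BOUND

Let $\mathcal I$ be the set of items outside $A^*$ that are shown by some allocation with positive gap. For $a=a_{i,j}\in\mathcal I$, define the minimum gap
$$\Delta(a)=\Delta_{i,j}=\min\{\Delta_z:\ z_i\ge j,\ \Delta_z>0\}.$$

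**Theorem 1 (Cumulative regret).** *In the setting of Section 2, for every $T\ge1$, Algorithm 1 satisfies*
$$R_T\le\sum_{a_{i,j}\in\mathcal I}\frac{24K\log T}{\Delta_{i,j}}+\Big(1+\frac{\pi^2}{3}\Big)KMN.$$

This is the regret bound of Chowdhury et al. [2023], with leading constant 24. We have reconstructed the algorithm and the statement from the proof in their supplementary material (Appendix A.1) and from Kveton et al. [2015], on which that proof relies. We have not compared them with the wording of their main text.

The rankings allow a sharper bound. Put $m=\min\{K,M\}$. If $z^*$ is unique, then $\mathcal I=\{a_{i,j}:z_i^*<j\le m\}$.

**Theorem 2 (Refined regret).** *Suppose in addition that $z^*$ is the unique optimal allocation. Then*
$$R_T\le 24H\log T+\Big(1+\frac{\pi^2}{3}\Big)KMN,$$
*where*
$$H=\sum_{a_{i,j}\in\mathcal I}\frac{j-z_i^*}{\Delta_{i,j}}\ \le\sum_{i:\,z_i^*<m}\frac{m-z_i^*}{\Delta_{i,z_i^*+1}}.$$

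**Comparison with prior work.** The two earlier proofs and ours begin in the same way. Concentration and optimism bound the gap in a round by a sum of confidence widths, as in (2) below. The proofs differ in how they sum this inequality over time.

- Kveton et al. [2015] and Chowdhury et al. [2023] introduce two infinite sequences of constants and a cascade of events, and show that the events are exhaustive. They split the events by item, sort the gaps of the allocations containing each item, and bound the resulting weighted counts. The two sequences must then be tuned.
- Wang and Chen [2017] give each item a sampling threshold of order $K^2\log T/\Delta(a)^2$ and a piecewise charge function. They double the per-round inequality and subtract the gap, so that items beyond their thresholds can be dropped. They check by cases that the charges cover the regret, and then sum each charge up to its threshold.
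- We sum the per-round inequality as it stands. A one-line double count and Cauchy–Schwarz finish the proof. There is no threshold or charge function to design, and we never estimate how many samples an item needs.

**Remark 1 (Scope).** The proof of Theorem 1 does not use the rankings. It applies to any family of sets of size at most $K$, and so also proves Theorem 5 of Kveton et al. [2015] with 24 in place of 534. It uses the indices only through the bounds $\mu(a)\le U_t(a)\le\mu(a)+2c_{t,T_{t-1}(a)}$ on the concentration event. Both theorems therefore still hold if the indices are truncated at 1, or are replaced by the order-adjusted indices $\min_{k\le j}U_t(a_{i,k})$.

**Remark 2 (The gap).** When $z^*$ is unique, requiring $z_i=j$ instead of $z_i\ge j$ gives the same $\Delta_{i,j}$. Indeed, the rankings imply that $A^*$ consists of $K$ items of largest mean. If $z_i>j>z_i^*$, move one slot from list $i$ to a list $i'$ with $z_{i'}<z_{i'}^*$. This does not increase the gap, and the new allocation still differs from $z^*$.

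## 4 CONCLUSION

The gap-dependent regret bound for Ordered-CombUCB follows from two facts about play counts. Up to an additive term, the regret is at most a multiple of the sum of their square roots. It is also at least their gap-weighted sum divided by $K$. Any further structure in the action set can be used to improve the second fact alone, as Theorem 2 illustrates for ranked lists.

## A PROOFS

### A.1 REGRET UPPER BOUND OF ALGORITHM 1

The decision to observe an item depends only on the past, so its successive observations are i.i.d. We extend them by independent samples so that every $\hat\mu_s(a)$ is defined. For $MN<t\le T$, define the event
$$\mathcal C_t=\big\{|\hat\mu_s(a)-\mu(a)|\le c_{t,s}\ \text{ for all items }a\text{ and all }1\le s<t\big\}.$$
Let $G$ be the set of these rounds in which $\mathcal C_t$ holds and $\Delta_{z_t}>0$, and put $S=\sum_{t\in G}\Delta_{z_t}$.

By the inequality of Hoeffding [1963], an average of $s$ i.i.d. variables in $[0,1]$ deviates from its mean by more than $c$ with probability at most $2e^{-2sc^2}$. A union bound shows that $\mathcal C_t$ fails with probability at most $MN(t-1)\cdot2e^{-3\ell_t}\le 2MN/(t-1)^2$. Every round costs at most $K$, and there are $MN$ initial rounds, so
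$$R_T\le\mathbb E[S]+\Big(1+\frac{\pi^2}{3}\Big)KMN.\tag{1}$$

We now bound $S$ on every sample path. Let $t\in G$ and $\tilde A_t=A_t\setminus A^*$, so that $\tilde A_t\subseteq\mathcal I$. The event $\mathcal C_t$ and the choice of $z_t$ give
$$\sum_{a\in A^*\setminus A_t}\mu(a)\le\sum_{a\in A^*\setminus A_t}U_t(a)\le\sum_{a\in\tilde A_t}U_t(a).$$
Subtracting $\sum_{a\in\tilde A_t}\mu(a)$ and using $\mathcal C_t$ again, we get
$$\Delta_{z_t}\le\sum_{a\in\tilde A_t}\big(U_t(a)-\mu(a)\big)\le\sum_{a\in\tilde A_t}\sqrt{\frac{6\log T}{T_{t-1}(a)}}.\tag{2}$$

For $a\in\mathcal I$, let $n_a$ be the number of rounds $t\in G$ with $a\in\tilde A_t$. In the $s$-th such round, $T_{t-1}(a)\ge s$, because $a$ was also observed during initialization. Summing (2) over $G$ therefore gives
$$S\le\sum_{a\in\mathcal I}\sum_{s=1}^{n_a}\sqrt{\frac{6\log T}{s}}\le\sqrt{24\log T}\,\sum_{a\in\mathcal I}\sqrt{n_a}.\tag{3}$$
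For $t\in G$, each of the at most $K$ items of $\tilde A_t$ has $\Delta(a)\le\Delta_{z_t}$ by definition. Hence
$$\sum_{a\in\mathcal I}n_a\Delta(a)=\sum_{t\in G}\sum_{a\in\tilde A_t}\Delta(a)\le KS.\tag{4}$$
By (3), Cauchy–Schwarz and (4),
$$S^2\le24\log T\,\Big(\sum_{a\in\mathcal I}\frac1{\Delta(a)}\Big)\Big(\sum_{a\in\mathcal I}n_a\Delta(a)\Big)\le S\sum_{a\in\mathcal I}\frac{24K\log T}{\Delta(a)}.\tag{5}$$
Thus $S\le\sum_{a\in\mathcal I}24K\log T/\Delta(a)$, and (1) proves Theorem 1. ∎

### A.2 REFINED REGRET UPPER BOUND OF ALGORITHM 1

Assume that $z^*$ is unique. We keep (1) and (3), and improve (4) using the following observation.

**Observation A.1.** *For every allocation $z$, there are numbers $g_{i,k}$, indexed by the pairs with $1\le k\le z_i-z_i^*$, that sum to $\Delta_z$ and satisfy*
$$g_{i,k}\ge\frac{\Delta_{i,z_i^*+l}}{l}>0\qquad\text{for all }1\le l\le k.$$

*Proof.* The sets $A^*\setminus A(z)$ and $A(z)\setminus A^*$ have equal size. We can therefore partition $A^*\setminus A(z)$ into groups, with one group of size $z_i-z_i^*$ for each list $i$ such that $z_i>z_i^*$. List the members of group $i$ as $b_{i,1},b_{i,2},\dots$ in nondecreasing order of mean. None of them lies in list $i$, since $z$ shows all the optimal items of that list. Set
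$$g_{i,k}=\mu(b_{i,k})-\mu(a_{i,z_i^*+k}).$$
These numbers sum to $\Delta_z$ and are nondecreasing in $k$.

Fix $i$ and $l\le k$. In $A^*$, replace $b_{i,1},\dots,b_{i,l}$ by $a_{i,z_i^*+1},\dots,a_{i,z_i^*+l}$. The resulting set has $K$ items and total mean $f(z^*)-(g_{i,1}+\dots+g_{i,l})$. Let $z'$ record how many of its items come from each list. Since the lists are ranked, $f(z')$ is at least this total. Also $z'_i=z_i^*+l$, so $\Delta_{z'}>0$ by uniqueness. Therefore
$$\Delta_{i,z_i^*+l}\le\Delta_{z'}\le g_{i,1}+\dots+g_{i,l}\le l\,g_{i,k}.\qquad∎$$

Put $w(a_{i,j})=\Delta_{i,j}/(j-z_i^*)$, so that $H=\sum_{a\in\mathcal I}1/w(a)$. The case $l=k$ of the observation gives $\sum_{a\in\tilde A_t}w(a)\le\Delta_{z_t}$. Summing over $G$ yields $\sum_{a\in\mathcal I}n_aw(a)\le S$. As in (5),
$$S^2\le24H\log T\sum_{a\in\mathcal I}n_aw(a)\le(24H\log T)\,S.$$
Together with (1), this proves the regret bound in Theorem 2.

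Finally, apply the case $l=1$ to an allocation $z$ that attains $\Delta_{i,j}$. Since $z_i\ge j$ and all the numbers $g_{i',k}$ are positive,
$$\Delta_{i,j}\ge\sum_{k=1}^{j-z_i^*}g_{i,k}\ge(j-z_i^*)\,\Delta_{i,z_i^*+1}.$$
Each of the $m-z_i^*$ terms that list $i$ contributes to $H$ is thus at most $1/\Delta_{i,z_i^*+1}$. This gives the stated bound on $H$ and completes the proof of Theorem 2. ∎
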